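\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\newcommand{\R}{\mathbb{R}}

\title{Identifiability without covariates, and sharp estimation rates, for nonlinear state-space models given biased sequential life stage data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When successive life stages of a population are monitored by different surveys, low survival is hard to tell from low survey efficiency. Polansky, Newman and Mitchell concluded, from first-order moment approximations to a four-stage state-space model, that covariates are needed to separate the two. Here we analyze the exact model, with any number of stages and any assignment of biases to stages. If the survival process variances are positive, every parameter is globally identifiable from two cohorts with no covariates. This holds even when all stages are biased and the observation error distributions are unknown and change over time. In general, identifiability is equivalent to connectivity in a graph of surveys. We also find the identified set of biases when the distribution of survival is unspecified. Finally, we determine how much can be learned from $T$ cohorts. Give a survival process with slope vector $\beta$ and process standard deviation $\sigma$ the conductance $|\beta|^4+\sigma^8$. The local minimax mean squared error of a log bias ratio is then of order $\min\{1,R/T\}$, where $R$ is the effective resistance between the two surveys. One estimator attains this order however small the slopes and survival variances are, and knowing the observation variances does not improve it.
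\end{abstract}

\section{Introduction}

Stage-specific survival rates show where in its life cycle a population responds to its environment. They are often inferred from abundance indices of consecutive stages. If the indices come from different surveys, their ratio measures survival only up to an unknown relative bias. State-space models (SSMs) can represent this bias alongside process variation and observation error, but it is not evident that data can separate the three.

Polansky, Newman and Mitchell (2021), hereafter PNM, studied this question for a four-stage SSM with lognormal recruitment, logit-normal survival and lognormal observations. They applied the symbolic rank method of Cole and McCrea (2016) to first-order approximations of means and variances. With a covariate in every process, the derivative matrix for their 18 parameters had full rank. With the two middle stages biased, the mean parameters were all identifiable only if at least two survival processes had covariates. They concluded that identifiability requires covariates, and cautioned that problems can return as covariate effects weaken.

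A rank calculation of this kind is local, and it concerns the approximate moments rather than the distribution of the data. Barraquand and Gibaud (2025) pointed out that means and variances need not form an exhaustive summary, and gave an exact one for stationary linear Gaussian SSMs. Gibaud and Barraquand (2026) traced estimation problems in autoregressive SSMs to neighborhoods of points where the rank drops. These results do not cover logit-normal survival. We know of no exact identifiability theorem, or rate of estimation, for the model of PNM.

Several ideas used below come from other settings. The curvature of a link function can separate a probability from an unknown multiplier (Lele and Keim, 2006; S\'olymos and Lele, 2016). Two measurements sharing a component can identify its distribution under unknown noise (Kotlarski, 1967; Gassiat et al., 2022). In frontier analysis, a one-sided error is located by its skewness or by the end of its support (Aigner et al., 1977; Olson et al., 1980; Hall and Van Keilegom, 2009). Effective resistance governs estimation from noisy differences on a graph (Barooah and Hespanha, 2009; Hendrickx et al., 2019). In our problem the differences are not measured, and the main task is to find their precision near the parameter values at which it vanishes.

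Section~\ref{sec:model} describes the model. Section~\ref{sec:ident} gives necessary and sufficient conditions for global identifiability. Section~\ref{sec:rates} gives matching upper and lower risk bounds. Section~\ref{sec:case} applies both to the four-stage model, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendices.

\section{Model description}\label{sec:model}

\subsection{State process model}

There are $K\ge2$ life stages and $T\ge 2$ cohorts. The abundance of stage $s$ in cohort $t$ is $n_{s,t}$. As in the identifiability analysis of PNM, the initial abundance $n_{K,0}>0$ is known. The dynamics are
\begin{align*}
\text{Recruitment: }& n_{1,t}=\rho_t\,n_{K,t-1}, & \log\rho_t&=u_{1,t}+\sigma_1Z_{1,t},\\
\text{Survival, } 2\le s\le K\text{: }& n_{s,t}=\phi_{s,t}\,n_{s-1,t}, & \logit\phi_{s,t}&=u_{s,t}+\sigma_sZ_{s,t}.
\end{align*}
Here $u_{s,t}=\alpha_s+\beta_s^\top x_{s,t}$, the covariates $x_{s,t}\in\R^{m_s}$ are fixed and known, $\sigma_s\ge0$, and the $Z_{s,t}$ are independent standard normal variables. A process without covariates has $m_s=0$ and $\beta_s=0$.

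\subsection{Observation model}

Stage $s$ has a survey label $g_s\in\{0,1,\dots,G\}$, and each of the labels $1,\dots,G$ is used. The abundance indices are
\[
y_{s,t}=\psi_{g_s}\,n_{s,t}\,U_{s,t}.
\]
The errors $U_{s,t}$ are positive, have mean one, and are independent of each other and of the states. Label $0$ means unbiased, so $\psi_0=1$. The other biases are unknown and positive, and stages may share a bias.

Write $\lambda_g=\log\psi_g$, and let $\theta$ collect the finite-dimensional parameters. We set $g_0=g_K$ and, for a vector $a=(a_0,\dots,a_G)$, write
\[
\nabla_sa=a_{g_s}-a_{g_{s-1}},\qquad 1\le s\le K .
\]

\subsection{Model formulations}

We consider three nested formulations.
\begin{description}
\item[Scenario A.] The errors are lognormal, $\log U_{s,t}\sim N(-\tau_s^2/2,\tau_s^2)$, with the $\tau_s$ included in $\theta$. For $K=4$ this is the model of PNM with internally estimated observation variances.
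\item[Scenario B.] Each $U_{s,t}$ has its own unknown distribution with mean one.
\item[Scenario C.] The errors are as in Scenario B, and the logit-normal assumption is also dropped. For $s\ge2$ we have $\logit\phi_{s,t}=\beta_s^\top x_{s,t}+\epsilon_{s,t}$. The $\epsilon_{s,t}$ are independent of each other and of recruitment, with an arbitrary unknown distribution depending only on $s$.
\end{description}

\section{Theoretical identifiability}\label{sec:ident}

A quantity is \emph{identified} at a model if it has the same value in every model of the same scenario that gives the data the same distribution. This is a global property.

Call a subset of $\R^m$ \emph{rich} if one of its points lies in the interior of its convex hull. For $m=1$ this means that it has at least three points. The design condition is
\begin{quote}
(D) The points $x_{1,2},\dots,x_{1,T}$ affinely span $\R^{m_1}$, and $\{x_{s,1},\dots,x_{s,T}\}$ is rich for each $s\ge2$.
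\end{quote}
It imposes nothing on processes without covariates.

Let $\Gamma(\theta)$ be the graph on $\{0,\dots,G\}$ with an edge $\{g_{s-1},g_s\}$ for every $s\ge2$ such that $\beta_s\ne0$ or $\sigma_s>0$. It has one further edge, $\{0,g_K\}$, which represents the known initial abundance.

\begin{theorem}\label{thm:ident}
Assume (D). In Scenarios A and B the following hold at every parameter value.
\begin{enumerate}
\item[(a)] All slopes, process variances and observation error distributions are identified.
\item[(b)] The ratio $\psi_g/\psi_h$ is identified if and only if $g$ and $h$ are connected in $\Gamma(\theta)$.
\item[(c)] For $1\le s\le K$, the intercept $\alpha_s$ is identified if and only if $g_{s-1}$ and $g_s$ are connected in $\Gamma(\theta)$.
\item[(d)] In Scenario A, the distribution of the data is determined by the exact means of the indices together with the second and third cumulants of the first $K+1$ log indices.
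\end{enumerate}
In particular, if $\sigma_2,\dots,\sigma_K>0$, all parameters are identified whichever stages are biased. This includes the case of two cohorts and no covariates.
\end{theorem}

Random variation in survival thus does the same work as a covariate. A first-order approximation of the means replaces each survival rate by a constant, and so deletes the edges that are due to $\sigma_s>0$. Part (d) gives a finite exhaustive summary that retains them.

Richness cannot be weakened to full rank. If $\sigma_s=0$ and a single covariate takes two values, any small change in $\nabla_s\lambda$ can be absorbed by $(\alpha_s,\beta_s)$.

The next result shows how far these conclusions depend on logit-normality.

\begin{theorem}\label{thm:np}
In Scenario C, assume (D) and that $\{x_{s,1},\dots,x_{s,T-1}\}$ is rich for each $s\ge2$. The log biases $\lambda+a$, with $a_0=0$, are compatible with the distribution of the data if and only if $a_{g_K}=0$ and, for every $s\ge2$,
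\[
\nabla_sa=0\ \text{ when }\beta_s\ne0,\qquad
e^{-\nabla_sa}\phi_{s,1}<1\text{ almost surely when }\beta_s=0 .
\]
In particular, all biases are identified if $g_1=g_K$ and every survival rate with $\beta_s=0$ has essential supremum one.
\end{theorem}

A logit-normal rate with positive variance has essential supremum one. So if the data come from such a model, and the first and last stages are unbiased, the biases are identified even for an analyst who has no covariates and assumes no distribution for survival or observation error.

\section{Practical identifiability}\label{sec:rates}

\subsection{Design}

Theorem~\ref{thm:ident} treats a very small variance or slope in the same way as a large one. To measure the difference, we work in Scenario A and let $T$ grow. Fix covariate sequences with entries in $[-1,1]$. For each $s\ge2$ with $m_s\ge1$, assume that the empirical distribution of $x_{s,1},\dots,x_{s,T}$ converges weakly to a distribution with rich support. This holds almost surely for a stationary ergodic sequence whose marginal distribution has rich support. Different processes may share covariates.

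For $M\ge1$, let $\Theta_M$ be the set of parameters satisfying
\[
|\alpha_s|,\ |\beta_s|,\ \sigma_s,\ |\lambda_g|\le M,\qquad \sigma_1\ge 1/M,\qquad 1/M\le\tau_s\le M .
\]
Survival slopes and survival variances may be arbitrarily small or zero. Define the \emph{conductance} of survival process $s$ by
\[
I_s(\theta)=|\beta_s|^4+\sigma_s^8 .
\]
The effective resistance between labels $g$ and $h$ is
\begin{equation}\label{eq:R}
R_\theta(g,h)=\sup\Big\{(a_g-a_h)^2:\ \sum_{s=2}^K I_s(\theta)(\nabla_sa)^2\le1\Big\}\in[0,\infty].
\end{equation}
It obeys the usual series and parallel rules. Neither recruitment nor the initial abundance contributes an edge to this network.

\subsection{Results}

We consider two kinds of target $f(\theta)$, each with a rate $r_T(\theta)$:
\begin{align*}
f(\theta)&=\lambda_g-\lambda_h\quad(g\ne h), & r_T(\theta)&=\min\Big\{1,\frac{R_\theta(g,h)}{T}\Big\};\\
f(\theta)&=\alpha_s\quad(s\ge2), & r_T(\theta)&=\min\Big\{1,\frac{1+R_\theta(g_{s-1},g_s)}{T}\Big\}.
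\end{align*}

\begin{theorem}\label{thm:rate}
There are positive constants $c,C,T_0$, depending only on $M$, $K$ and the covariate sequences, such that the following hold for $T\ge T_0$.
\begin{enumerate}
\item[(a)] There is one estimator $\hat\theta$ such that, for all $\theta\in\Theta_M$ and all the targets above,
\[
E_\theta\{f(\hat\theta)-f(\theta)\}^2\le C\,r_T(\theta).
\]
It also satisfies $E_\theta(\hat\tau_s^2-\tau_s^2)^2\le C/T$ for every $s$.
\item[(b)] For each $\theta\in\Theta_M$ and each target there is $\tilde\theta\in\Theta_{2M}$ such that every estimator $\hat f$ satisfies
\[
\max_{\vartheta\in\{\theta,\tilde\theta\}}E_\vartheta\{\hat f-f(\vartheta)\}^2\ge c\,r_T(\theta).
\]
The two parameters have the same observation variances, and $I_s(\theta)/2\le I_s(\tilde\theta)\le2I_s(\theta)$ for all $s\ge2$.
\end{enumerate}
\end{theorem}

The rates at $\theta$ and $\tilde\theta$ differ by a factor of at most two. Part (a), applied with $2M$, therefore matches part (b), so the order is sharp at each parameter value. The estimator uses neither the conductances, the observation variances nor the initial abundance. The lower bound remains valid if the last two are known.

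The exponents can be explained as follows. Let $\ell(u)=-\log(1+e^{-u})$, so that log survival is $\ell(\alpha+\beta^\top x+\sigma Z)$. For small $\beta$ and $\sigma$, its slope and standard deviation reveal mainly $\beta\ell'(\alpha)$ and $\sigma\ell'(\alpha)$, while its mean is confounded with the bias. The intercept must be read from the curvature in $x$, of size $|\beta|^2$, or from the third cumulant, of size $\sigma^4$. The conductance is the sum of their squares.

\section{Case study}\label{sec:case}

The theoretical analysis of PNM was motivated by delta smelt, with postlarval, juvenile, sub-adult and adult stages. Its labels are $(g_1,\dots,g_4)=(0,J,SA,0)$. Write $I_{PL},I_J,I_{SA}$ for the conductances $I_2,I_3,I_4$ of postlarval, juvenile and sub-adult survival. The network is a triangle, and up to a factor of two,
\[
R(J,0)\asymp\frac1{\max\{I_{PL},\min(I_J,I_{SA})\}},\qquad
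R(SA,0)\asymp\frac1{\max\{I_{SA},\min(I_{PL},I_J)\}} .
\]

If the survival variances are zero and the included slopes are nonzero, Theorem~\ref{thm:ident} gives exactly the identifiable parameters in cases 1--16 of Table~1 of PNM (numbered as in the arXiv version), now as global statements. If the survival variances are positive, all parameters are identified in all sixteen cases. Table~\ref{tab} shows that each bias reported as non-identifiable is instead one whose estimation requires more cohorts, by a factor of order $\sigma^{-8}$.

\begin{table}[ht]
\centering
\caption{The four-stage model when all survival standard deviations equal $\sigma\in(0,1]$ and the included slopes are of order one. Here $w_T=\min\{1,1/(T\sigma^8)\}$.}\label{tab}
\begin{tabular}{llcccc}
\hline\hline
Cases & Survival processes & \multicolumn{2}{c}{Identified biases} & \multicolumn{2}{c}{Order of risk}\\
in PNM & with covariates & PNM & Exact model & $\log\psi_J$ & $\log\psi_{SA}$\\
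\hline
1, 2 & None & Neither & Both & $w_T$ & $w_T$\\
3, 6 & Postlarval & $\psi_J$ & Both & $1/T$ & $w_T$\\
4, 7 & Juvenile & Neither & Both & $w_T$ & $w_T$\\
5, 8 & Sub-adult & $\psi_{SA}$ & Both & $w_T$ & $1/T$\\
9--16 & Two or three & Both & Both & $1/T$ & $1/T$\\
\hline
\end{tabular}
\end{table}

In case 17 of PNM all four stages are biased and all processes have covariates. With nonzero slopes, Theorem~\ref{thm:ident} confirms that every parameter is identified. However, $R(g,0)=\infty$ for every $g\neq0$, so the absolute biases cannot be estimated consistently, however long the series. Their ratios and the survival intercepts still have risk of order $1/T$.

\section{Discussion}\label{sec:disc}

Covariates are not required for identifiability in these models, but they can be far more informative than process noise. A survival process driven by a covariate with slope of size $\varepsilon$ has conductance $\varepsilon^4$, whereas one driven by normal noise of the same size has conductance $\varepsilon^8$. This gives a quantitative form to the advice of PNM to seek relevant covariates. External observation variances can change only the constants in the risk, which agrees with the modest gains in their simulations.

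Theorem~\ref{thm:rate} determines orders and not constants, and its threshold $T_0$ comes from a compactness argument. It therefore does not say whether a particular series of about twenty cohorts is long enough. It also keeps the observation and recruitment variances away from zero, and it relies on logit-normality. Theorem~\ref{thm:np} removes that assumption for identifiability only. All three theorems use independence of the vital rates, so they do not cover dependence of those rates on latent abundance.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aigner, D., Lovell, C. A. K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. \emph{J. Econometrics} 6, 21--37.
\item Barooah, P. and Hespanha, J. P. (2009). Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863.
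\item Barraquand, F. and Gibaud, J. (2025). Identifiability of linear stochastic state-space models with application to ecology. arXiv:2508.08714.
\item Cole, D. J. and McCrea, R. S. (2016). Parameter redundancy in discrete state-space and integrated models. \emph{Biometrical J.} 58, 1071--1090.
\item Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.} 50, 303--323.
\item Gibaud, J. and Barraquand, F. (2026). From theoretical to practical identifiability in autoregressive state-space models. arXiv:2612.13432.
\item Hall, P. and Van Keilegom, I. (2009). Nonparametric ``regression'' when errors are positioned at end-points. arXiv:0909.0823.
\item Hendrickx, J. M., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.
\item Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1251--1279.
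\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.
\item Lele, S. R. and Keim, J. L. (2006). Weighted distributions and estimation of resource selection probability functions. \emph{Ecology} 87, 3021--3028.
\item Olson, J. A., Schmidt, P. and Waldman, D. M. (1980). A Monte Carlo study of estimators of stochastic frontier production functions. \emph{J. Econometrics} 13, 67--82.
\item Polansky, L., Newman, K. B. and Mitchell, L. (2021). Improving inference for nonlinear state-space models of animal population dynamics given biased sequential life stage data. \emph{Biometrics} 77, 352--361. arXiv:1909.09111.
\item S\'olymos, P. and Lele, S. R. (2016). Revisiting resource selection probability functions and single-visit methods: clarification and extensions. \emph{Methods Ecol. Evol.} 7, 196--205.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
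\end{list}}

\appendix
\numberwithin{equation}{section}
\begin{center}\large Supporting Information\end{center}

\section{Analytical derivation of the identified sets}

Throughout, $Z$ is standard normal and $v_s=\sigma_s^2$. We write $\kappa_k(u,v)$ for the $k$th cumulant of $\ell(u+\sqrt v Z)$, and note that
\[
\ell'(u)=\frac1{1+e^u},\qquad \ell''(u)=-e^u\ell'(u)^2 .
\]
A tilde marks a second model, and $\Delta q=\tilde q-q$ for any quantity $q$. When convenient, the pairs $(s,t)$ are numbered chronologically by $j=1,\dots,N$, where $N=KT$.

\paragraph{Three lemmas.}
Let $A\subset\R^m$ be rich, with $x_0\in A$ interior to its convex hull. Then there is a finite representation
\begin{equation}\label{eq:rich}
x_0=\sum_{i\ge1} c_ix_i,\qquad c_i>0,\quad \sum_{i\ge1} c_i=1,
\end{equation}
by points $x_i\in A$ that affinely span $\R^m$. To obtain it, take a small simplex centered at $x_0$ and write each vertex as a convex combination of points of $A$.

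\begin{lemma}\label{lem:convex}
Let $A$ be rich and let $u,\tilde u,w$ be affine functions, with $u$ nonconstant.
\begin{enumerate}
\item[(a)] If $\ell(u)-\ell(\tilde u)$ is constant on $A$, then $\tilde u=u$.
\item[(b)] If $w\,\ell'(u)$ is constant on $A$, then $w=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The values $u(x_i)$ in \eqref{eq:rich} are not all equal. By Jensen's inequality, a strictly convex function of $u$ cannot agree on $A$ with an affine function.

In (a), $\tilde u$ is also nonconstant, so by symmetry we may take the constant $c$ to be nonnegative. On $A$ we have $-\tilde u=\log(e^c-1+e^{c-u})$. The right side is strictly convex in $u$ if $c>0$. Hence $c=0$ and $\tilde u=u$. In (b), $w=c(1+e^u)$ on $A$, which likewise forces $c=0$.
\end{proof}

The next lemma uses a sign-change argument of the type in Karlin and Novikoff (1963).

\begin{lemma}\label{lem:cum}
The map $(u,v)\mapsto(\kappa_2,\kappa_3)$ is injective on $\R\times(0,\infty)$, and its Jacobian is nonsingular there.
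\end{lemma}

\begin{proof}
Put $\sigma=\sqrt v$ and $f(z)=\ell(u+\sigma z)-\kappa_1(u,v)$. This function is continuous, strictly increasing, bounded above and unbounded below. Suppose a different pair, with function $\tilde f$, has the same $\kappa_2$ and $\kappa_3$. By Lemma~\ref{lem:convex}(a), $f$ and $\tilde f$ agree at no more than two points.

Let $F,\tilde F$ be the distribution functions of $f(Z),\tilde f(Z)$, and let $y^*$ be the larger of their upper endpoints. If $y<y^*$ and $F(y)=\tilde F(y)$, the common value is $P(Z\le z)$ for a finite $z$, and then $f(z)=y=\tilde f(z)$. So $F-\tilde F$ has at most two zeros below $y^*$, and it vanishes above $y^*$. A polynomial $p$ of degree at most two with matching signs has $\int p\,(F-\tilde F)>0$. But this integral equals $E\,\Pi(\tilde f(Z))-E\,\Pi(f(Z))$, where $\Pi'=p$. That is zero because the first three moments agree, a contradiction.

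Now suppose both cumulants have zero derivative in a direction $(\dot u,\dot\sigma)\ne0$. Let $h(Z)$ be $(\dot u+\dot\sigma Z)\ell'(u+\sigma Z)$ minus its mean. The two derivatives are $2E[hf]$ and $3E[hf^2]$, so $h$ is orthogonal to $1,f,f^2$. By Lemma~\ref{lem:convex}(b), $h$ has at most two zeros. Since $f$ is strictly increasing, some polynomial $p$ of degree at most two has $E[h\,p(f)]>0$, again a contradiction.
\end{proof}

Put $A_j=\psi_{g_s}n_{s,t}$, $A_0=n_{K,0}$ and $Q_j=A_j/A_{j-1}$. The $Q_j$ are independent, and
\[
Q_{1,1}=e^{\lambda_{g_1}}\rho_1,\qquad Q_{1,t}=e^{\nabla_1\lambda}\rho_t\ \ (t\ge2),\qquad Q_{s,t}=e^{\nabla_s\lambda}\phi_{s,t}\ \ (s\ge2).
\]
The following is a multiplicative form of Kotlarski's (1967) argument.

\begin{lemma}\label{lem:kot}
In every scenario, the distribution of the data determines $EQ_j$ for all $j$ and the distribution of $Q_j$ for $j<N$.
\end{lemma}

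\begin{proof}
The function $L_j(p)=EA_j^p$ is finite, positive and continuous for $p\ge0$, and $L_j(1)=Ey_j$. Also $EQ_j^p=L_j(p)/L_{j-1}(p)$, which gives the first claim. For $j<N$ and $p,q\in(0,1)$, independence gives
\[
\frac{E[y_j^py_{j+1}^q]}{Ey_j^p\;Ey_{j+1}^q}=\frac{L_j(p+q)}{L_j(p)L_j(q)} .
\]
All terms are finite because the errors have mean one. For two models with the same data distribution, $k=\log(\tilde L_j/L_j)$ is thus continuous, with $k(p+q)=k(p)+k(q)$ and $k(1)=0$. Hence $k=0$ on $(0,1)$. This determines the moment generating function of $\log Q_j$ on an open interval, and therefore its distribution.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ident}.}
Take two models with the same data distribution, and put $a=\Delta\lambda$. By Lemma~\ref{lem:kot} they share
\begin{equation}\label{eq:shared}
EQ_j\ \ (j\le N),\qquad\text{and the second and third cumulants of }\log Q_j\ \ (j\le K).
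\end{equation}
We first derive the consequences of \eqref{eq:shared} alone.

For recruitment, the variance gives $\tilde\sigma_1=\sigma_1$. The means give $\nabla_1a+\Delta u_{1,t}=0$ for $t\ge2$ and $a_{g_1}+\Delta u_{1,1}=0$. By (D), $\Delta\beta_1=0$ and $\Delta\alpha_1=-\nabla_1a$. It follows that $a_{g_K}=0$.

Let $s\ge2$. The variances show that $\sigma_s$ and $\tilde\sigma_s$ are both positive or both zero. If they are positive, Lemma~\ref{lem:cum} gives $\tilde\sigma_s=\sigma_s$ and $\tilde u_{s,1}=u_{s,1}$. Then $EQ_{s,1}$ gives $\nabla_sa=0$. Since $E\phi_{s,t}$ is strictly increasing in $u_{s,t}$, the remaining means give $\tilde u_{s,t}=u_{s,t}$ for all $t$. So the intercepts and slopes agree.

If both are zero, then $\nabla_sa+\ell(\tilde u_{s,t})=\ell(u_{s,t})$ for all $t$. When $\beta_s\ne0$, Lemma~\ref{lem:convex}(a) shows that the intercepts and slopes agree and $\nabla_sa=0$. When $\beta_s=0$, the sequence $\tilde u_{s,t}$ is constant in $t$, so $\tilde\beta_s=0$.

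Thus all slopes and process variances agree, and
\begin{equation}\label{eq:class}
a\text{ is constant on components of }\Gamma(\theta),\qquad
\tilde\alpha_1=\alpha_1-\nabla_1a,\qquad \ell(\tilde\alpha_s)=\ell(\alpha_s)-\nabla_sa\ \ (s\ge2).
\end{equation}
Conversely, these relations give every $Q_j$ the same distribution in both models. The identity $EU_j^p=Ey_j^p/L_j(p)$ for $0<p<1$ then identifies the error distributions. This proves (a) and the ``if'' parts of (b) and (c).

If two labels are not connected, one of them lies in a component not containing $0$. Let $a$ be a small nonzero multiple of the indicator of that component. Since $\ell$ maps $\R$ onto $(-\infty,0)$, the equations \eqref{eq:class} can be solved. Keeping everything else fixed gives the same data distribution. It changes the ratio of the two biases, and it changes $\alpha_s$ if the labels are $g_{s-1}$ and $g_s$. This proves the ``only if'' parts.

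For (d), let $Y_j=\log y_j$. For $j\le K$, the covariance $\Cov(Y_j,Y_{j+1})$ and the third cumulant of $Y_j$ are the sums over $i\le j$ of the second and third cumulants of $\log Q_i$. Also $\tau_j^2=\Var Y_j-\Cov(Y_j,Y_{j+1})$. So the stated summary determines \eqref{eq:shared} and the $\tau_s$. By the argument above, it determines the data distribution. \qed

\paragraph{Proof of Theorem~\ref{thm:np}.}
Suppose $\lambda+a$ is compatible. The recruitment argument above gives $a_{g_K}=0$. By Lemma~\ref{lem:kot}, $\tilde\phi_{s,t}$ is distributed as $e^{-\nabla_sa}\phi_{s,t}$ for $t<T$. As $\tilde\phi_{s,1}<1$, this gives the condition for $\beta_s=0$. If $\beta_s\ne0$, let $b,\tilde b$ be the lower medians of $\epsilon_{s,t},\tilde\epsilon_{s,t}$. Then
\[
\nabla_sa+\ell(\tilde b+\tilde\beta_s^\top x_{s,t})=\ell(b+\beta_s^\top x_{s,t})\qquad(t<T),
\]
and Lemma~\ref{lem:convex}(a) gives $\nabla_sa=0$.

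Conversely, under the stated conditions, replace $\phi_{s,t}$ by $e^{-\nabla_sa}\phi_{s,t}$, $\alpha_1$ by $\alpha_1-\nabla_1a$, and $\lambda$ by $\lambda+a$. The result is a model in Scenario C with the same $Q_j$.

Under the last hypothesis of the theorem, $\nabla_sa\ge0$ for all $s\ge2$, while $\sum_{s\ge2}\nabla_sa=a_{g_K}-a_{g_1}=0$. Hence $a_{g_s}=a_{g_K}=0$ for every $s$. \qed

\section{Upper bound details}

This appendix proves Theorem~\ref{thm:rate}(a). Constants are uniform over $\Theta_M$ and $T$, and may change from line to line.

\paragraph{The estimator.}
Let $D_j=\log y_j-\log y_{j-1}$. For $2\le t\le T-1$ put
\[
\mathbf D_t=(D_{1,t},\dots,D_{K,t},D_{1,t+1}),\qquad z_t=(x_{1,t},\dots,x_{K,t},x_{1,t+1}).
\]
The vectors $\mathbf D_t$ and $\mathbf D_{t'}$ are independent when $|t-t'|\ge2$. Let $p$ range over the monomials of degree one to three in $K+1$ variables. Then $E_\theta\,p(\mathbf D_t)=\mu_p(z_t;\theta)$, where $\mu_p$ is continuous in $\theta$. It is smooth in $z$ on the covariate cube, and each $z$-derivative is bounded uniformly in $\theta$.

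Let $\mathcal H$ be an $L^2$-Sobolev space on this cube, of integer order greater than half its dimension. If there are no covariates, take $\mathcal H=\R$. Point evaluations are uniformly bounded on $\mathcal H$. For a sequence $\xi=(\xi_t)$ define the seminorm
\[
\|\xi\|_T=\sup_{\|f\|_{\mathcal H}\le1}\Big|\frac1{T-2}\sum_{t=2}^{T-1}f(z_t)\xi_t\Big| .
\]
A function of $z$ is identified with its sequence of values. We use three properties.
\begin{enumerate}
\item[(i)] For a constant $b$, $\|b\|_T\asymp|b|$.
\item[(ii)] If $f$ is smooth, then $\|f\xi\|_T\le C_f\|\xi\|_T$, where $C_f$ depends only on bounds for finitely many derivatives of $f$. This holds because multiplication by $f$ is bounded on $\mathcal H$.
\item[(iii)] $E_\theta\|p(\mathbf D)-\mu_p(\cdot;\theta)\|_T^2\le C/T$.
\end{enumerate}
For (iii), note that $\|\xi\|_T$ is the $\mathcal H$-norm of $(T-2)^{-1}\sum_t\xi_tk_t$, where $k_t$ represents evaluation at $z_t$. On expanding the square, only $O(T)$ terms have nonzero expectation, and each is $O(T^{-2})$.

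Let $\hat\theta$ be a measurable minimizer of $\sum_p\|p(\mathbf D)-\mu_p(\cdot;\vartheta)\|_T$ over $\vartheta$ in the compact set $\Theta_M$. Define
\[
d(\theta,\tilde\theta)=\sum_p\|\mu_p(\cdot;\tilde\theta)-\mu_p(\cdot;\theta)\|_T .
\]
The triangle inequality and (iii) give
\begin{equation}\label{eq:d}
E_\theta\,d(\theta,\hat\theta)^2\le C/T .
\end{equation}
It remains to bound parameter differences in terms of $d=d(\theta,\tilde\theta)$.

\paragraph{Reduction to one survival process.}
A joint cumulant of $\mathbf D_t$ of order at most three is a polynomial in the $\mu_p$. Its change between two parameters is a sum of the $\Delta\mu_p$ times smooth functions with uniformly bounded derivatives. By (ii), this change has seminorm at most $Cd$.

The covariance of $D_{s,t}$ with the next increment is $-\tau_s^2$. Hence
\begin{equation}\label{eq:tau}
|\Delta(\tau_s^2)|\le Cd\qquad(1\le s\le K).
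\end{equation}
For $s\ge2$, the first three cumulants of $D_{s,t}$ are
\[
\nabla_s\lambda-\tfrac12(\tau_s^2-\tau_{s-1}^2)+\kappa_1,\qquad \tau_s^2+\tau_{s-1}^2+\kappa_2,\qquad\kappa_3,
\]
with $\kappa_k$ evaluated at $(u_{s,t},v_s)$. Fix $s\ge2$, drop it from the notation, and put $\delta=\nabla_s\Delta\lambda$. Regarding $\kappa_k(\alpha+\beta^\top x,v)$ as a function of $x$, we obtain
\begin{equation}\label{eq:three}
\|\delta+\Delta\kappa_1\|_T+\|\Delta\kappa_2\|_T+\|\Delta\kappa_3\|_T\le Cd .
\end{equation}

\paragraph{Behavior at zero variance.}
For smooth $f$ whose derivatives grow polynomially, $\partial_vEf(u+\sqrt vZ)=\frac12Ef''(u+\sqrt vZ)$. So each $\kappa_k$ is smooth on $\R\times[0,\infty)$. In every $L^q$,
\[
\ell(u+\sigma Z)-\kappa_1(u,\sigma^2)=\sigma\ell'(u)Z+\tfrac12\sigma^2\ell''(u)(Z^2-1)+O(\sigma^3).
\]
Taking moments and using Taylor's formula in $v$, we find smooth functions $c_2,c_3$ with
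\begin{equation}\label{eq:small}
\kappa_2=v\,c_2(u,v),\quad \kappa_3=v^2c_3(u,v),\qquad c_2(u,0)=\ell'(u)^2,\quad c_3(u,0)=3\ell'(u)^2\ell''(u).
\end{equation}

\begin{lemma}\label{lem:mod}
There are $C$ and $T_0$ such that, for $T\ge T_0$ and all $\theta,\tilde\theta\in\Theta_M$,
\[
(|\beta|^2+v^2)|\Delta\alpha|\le Cd,\qquad |\delta|\le C(|\Delta\alpha|+d),\qquad|\Delta\alpha|\le C(|\delta|+d).
\]
\end{lemma}

\begin{proof}
Otherwise, for each $n$ there are $T_n\ge n$ and parameters that violate one inequality with $C=n$. The left sides are bounded, so $d\to0$. We show that all three inequalities hold with a fixed constant along a subsequence, which is a contradiction. The index $n$ is mostly suppressed.

Let $P_n$ be the empirical distribution of $x_{s,2},\dots,x_{s,T_n-1}$, and $P$ its limit. If $m_s=0$, both are point masses and all statements about slopes are omitted. We use the following fact.
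\begin{quote}
$(*)$ If continuous functions $h_n(x)$ converge uniformly to $h$ and $\|h_n\|_{T_n}\to0$, then $h=0$ on the support of $P$.
\end{quote}
Indeed, $\int fh\,dP=\lim\int fh_n\,dP_n=0$ for every polynomial $f$.

Pass to a subsequence along which both parameters converge, and mark the limits with a star. By \eqref{eq:three} and $(*)$, the limits of $\delta+\Delta\kappa_1$, $\Delta\kappa_2$ and $\Delta\kappa_3$ vanish on the support of $P$. In particular, $v_*$ and $\tilde v_*$ are both positive or both zero.

\medskip\noindent\emph{Case 1: $(\beta_*,v_*)\ne(0,0)$.}
Apply Lemma~\ref{lem:cum} if $v_*>0$, and Lemma~\ref{lem:convex}(a) if $v_*=0$. In either case $r=|(\Delta\alpha,\Delta\beta,\Delta v,\delta)|\to0$. If $r=O(d)$, the three inequalities follow.

If not, then along a further subsequence $d/r\to0$ and $(\Delta\alpha,\Delta\beta,\Delta v,\delta)/r$ tends to a unit vector $(\dot\alpha,\dot\beta,\dot v,\dot\delta)$. Divide \eqref{eq:three} by $r$ and apply $(*)$. The directional derivatives at the limit then satisfy
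\[
\dot\delta+\dot\kappa_1=\dot\kappa_2=\dot\kappa_3=0\quad\text{on the support of }P .
\]
If $v_*>0$, the nonsingular Jacobian in Lemma~\ref{lem:cum} gives $\dot v=0$ and $\dot\alpha+\dot\beta^\top x=0$ there. If $v_*=0$, then $\dot\kappa_2=0$ and \eqref{eq:small} give $\dot v=0$. Hence $(\dot\alpha+\dot\beta^\top x)\ell'(\alpha_*+\beta_*^\top x)=-\dot\delta$ on the support, and Lemma~\ref{lem:convex}(b) applies. In both cases $\dot\alpha,\dot\beta,\dot v$ vanish, and so does $\dot\delta$. This is impossible for a unit vector.

\medskip\noindent\emph{Case 2: $(\beta_*,v_*)=(0,0)$.}
Now $\tilde v_*=0$ and $\ell(\tilde\alpha_*+\tilde\beta_*^\top x)$ is constant on the support, so $\tilde\beta_*=0$. Thus
\[
\eta_n=\max\{|\beta|+v,\ |\tilde\beta|+\tilde v\}\to0,
\]
although $\Delta\alpha$ need not tend to zero.

We first construct a contrast that measures curvature. Let $q(x)=(1,x,xx^\top)$. As $w$ ranges over polynomials of degree at most two, the vectors $\int wq\,dP$ form a linear space. This space contains $q(x)$ for every $x$ in the support. Indeed, a linear functional annihilating it defines a quadratic polynomial $w$ with $\int w^2dP=0$, and $w$ then vanishes on the support. By \eqref{eq:rich}, the space contains
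\[
\sum_ic_iq(x_i)-q(x_0)=(0,0,B),\qquad B=\sum_ic_i(x_i-x_0)(x_i-x_0)^\top,
\]
and $B$ is positive definite. Take the corresponding $w$ and subtract its least squares affine fit under $P_n$, which tends to zero. This gives quadratic polynomials $w_n\to w$ with $\int w_nq\,dP_n=(0,0,B_n)$ and $B_n\to B$.

Let $\bar x_n$ and $\Sigma_n$ be the mean and covariance of $P_n$. The matrices $\Sigma_n$ have a positive definite limit. Define
\[
S_1=\Sigma_n^{-1}\!\int(x-\bar x_n)\kappa_1\,dP_n,\quad S_2=\int w_n\kappa_1\,dP_n,\quad V_1=\int\kappa_2\,dP_n,\quad V_2=\int\kappa_3\,dP_n .
\]
The first two weights annihilate constants. So by \eqref{eq:three}, the differences $\Delta S_1,\Delta S_2,\Delta V_1,\Delta V_2$ are all $O(d)$.

Expand $\kappa_1(\alpha+\beta^\top x,v)$ in $\beta^\top x$ with integral remainder, and use \eqref{eq:small}. This gives
\[
S_1=\Xi\beta,\qquad S_2=\beta^\top\Xi_2\beta,\qquad V_1=bv,\qquad V_2=b_2v^2 .
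\]
The factors $\Xi,\Xi_2,b,b_2$ are smooth in $(\alpha,\beta,v)$, with derivatives bounded uniformly in $n$. At $(\alpha,0,0)$ they equal, respectively,
\[
\ell'(\alpha)\,\mathrm{Id},\qquad \tfrac12\ell''(\alpha)B_n,\qquad\ell'(\alpha)^2,\qquad3\ell'(\alpha)^2\ell''(\alpha).
\]
For $|\alpha|\le M$ and $|\beta|+v$ below a fixed constant, $\Xi$ and $b$ have bounded inverses. There we can write
\begin{equation}\label{eq:ratio}
S_2=S_1^\top\Omega S_1,\quad V_2=V_1^2\,\Upsilon,\qquad
\Omega(\alpha,0,0)=-\tfrac12e^\alpha B_n,\quad \Upsilon(\alpha,0,0)=-3e^\alpha,
\end{equation}
where $\Omega$ and $\Upsilon$ have uniformly bounded derivatives up to order two.

Put $\zeta=|\Delta\beta|+|\Delta v|$. From $\beta=\Xi^{-1}S_1$ and $v=V_1/b$ we get $\zeta\le Cd+C\eta_n(|\Delta\alpha|+\zeta)$. For large $n$, therefore, $\zeta\le C(d+\eta_n|\Delta\alpha|)$. It follows that any function $\Psi(\alpha,\beta,v)$ with bounded first and second derivatives satisfies
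\begin{equation}\label{eq:psi}
\Delta\Psi=\Psi(\tilde\alpha,0,0)-\Psi(\alpha,0,0)+O(d+\eta_n|\Delta\alpha|).
\end{equation}

By \eqref{eq:ratio}, $S_1^\top(\Delta\Omega)S_1=\Delta S_2+O(|\Delta S_1|)=O(d)$. Apply \eqref{eq:psi} to $\Omega$. Since $B_n$ is uniformly positive definite,
\[
|S_1|^2\{(c-C\eta_n)|\Delta\alpha|-Cd\}\le Cd .
\]
As $|S_1|\asymp|\beta|$, this gives $|\beta|^2|\Delta\alpha|\le Cd$ for large $n$. The same argument with $V_1,V_2,\Upsilon$ gives $v^2|\Delta\alpha|\le Cd$. This is the first inequality.

Finally, apply \eqref{eq:psi} to $\Psi=\int\kappa_1\,dP_n$. With \eqref{eq:three} it yields
\[
\delta+\ell(\tilde\alpha)-\ell(\alpha)=O(d+\eta_n|\Delta\alpha|).
\]
Since $|\ell(\tilde\alpha)-\ell(\alpha)|\asymp|\Delta\alpha|$, the other two inequalities follow.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:rate}(a).}
Since $\sqrt{I_s}\le|\beta_s|^2+v_s^2$, the first two inequalities of Lemma~\ref{lem:mod} give
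\[
\sum_{s=2}^KI_s(\theta)(\nabla_s\Delta\lambda)^2\le Cd^2 .
\]
Whenever the resistances are finite, \eqref{eq:R} and the third inequality then give
\[
(\Delta\lambda_g-\Delta\lambda_h)^2\le CR_\theta(g,h)\,d^2,\qquad(\Delta\alpha_s)^2\le C\{1+R_\theta(g_{s-1},g_s)\}\,d^2 .
\]
The left sides are in any case bounded on $\Theta_M$. Take $\tilde\theta=\hat\theta$ and use \eqref{eq:d}. The bound for $\hat\tau_s^2$ follows from \eqref{eq:tau}. \qed

\section{Lower bound details}

This appendix proves Theorem~\ref{thm:rate}(b). For densities $p,q$ write $H^2=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive over products, and it does not increase when a common independent noise is added. Along a smooth path $(p_r)_{0\le r\le\varepsilon}$ with Fisher information $J_r=\int\dot p_r^2/p_r$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
H^2(p_0,p_\varepsilon)\le\frac\varepsilon4\int_0^\varepsilon J_r\,dr .
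\end{equation}
We also use Le Cam's two-point bound. If two data distributions have $H\le1/2$, then $\int\min(p,q)\ge1/2$. Every estimator of $f$ then has mean squared error at least $(\Delta f)^2/8$ under one of them.

\paragraph{Reduction to independent observations.}
We keep $\sigma_1$ and all $\tau_s$ fixed. With $y_0=n_{K,0}$, the data are equivalent to $(D_1,\dots,D_N)$. Write $D_j=X_j+\mathcal N_j$, where
\[
\mathcal N_j=\log U_j-\log U_{j-1}+\sigma_1Z_j\mathbf 1\{s=1\},\qquad U_0=1 .
\]
For survival, $X_j=\log Q_j$. For recruitment, $X_j$ is the constant $E\log Q_j$. The $X_j$ are independent of each other and of the Gaussian vector $\mathcal N$. For $b\in\R^N$,
\[
\Var(b^\top\mathcal N)\ge M^{-2}\sum_t\Big\{b_{1,t}^2+\sum_{s=2}^K(b_{s,t}-b_{s-1,t})^2\Big\}\ge\frac{|b|^2}{M^2K^2},
\]
because each $b_{s,t}^2$ is at most $K$ times the expression in braces.

Put $\omega=1/(MK)$. Then $\mathcal N$ is distributed as $\omega W$ plus an independent Gaussian vector with a fixed distribution, where $W$ is standard normal in $\R^N$. Hence $H^2$ for the data is at most the sum over $j$ of $H^2$ for the variables $X_j+\omega W_j$.

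\paragraph{An information bound.}
The next lemma is a differential form of the Hermite expansion bound for Gaussian mixtures used, for example, by Wu and Yang (2020).

\begin{lemma}\label{lem:fisher}
Let $X=f_r(Z)$ be continuously differentiable in $r$, with $|\dot X|\le C_0(1+|Z|)$ for some $C_0$. Let $J$ be the Fisher information for $r$ in $X+\omega W$, where $W$ is an independent standard normal variable. Then $J\le E\dot X^2/\omega^2$. If $f_r$ is $\sigma$-Lipschitz with $\sigma\le\omega/4$, then also
\[
J\le C_\omega\big\{(E\dot X)^2+\Cov(\dot X,X)^2+\sigma^4\Var\dot X\big\}.
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the $N(0,\omega^2)$ density. Then $p(y)=E\gamma(y-X)$ and $\dot p(y)=-E[\dot X\gamma'(y-X)]$. By Cauchy--Schwarz, $\dot p^2/p\le E[\dot X^2\gamma'(y-X)^2/\gamma(y-X)]$. Integrating gives the first bound.

For the second, write $\dot X=E\dot X+h$. The same calculation bounds the contribution of $E\dot X$, so it remains to bound $\int\{E[h\gamma'(y-X)]\}^2/p(y)\,dy$. At the given $r$, translate so that $EX=0$. Comparison with an independent copy of $X$ gives
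\[
EX^{2i}\le(2\sigma^2)^i(2i-1)!!\le(4\sigma^2)^i\,i! .
\]
By Jensen's inequality, $p(y)\ge\gamma(y)\exp\{-EX^2/(2\omega^2)\}\ge\gamma(y)/2$. The Hermite expansion
\[
-\frac{\gamma'(y-x)}{\gamma(y)}=\sum_{i\ge0}\frac{\mathrm{He}_{i+1}(y/\omega)\,x^i}{\omega^{i+1}\,i!}
\]
and orthogonality give
\[
\int\frac{\{E[h\gamma'(y-X)]\}^2}{\gamma(y)}\,dy=\sum_{i\ge0}\frac{(i+1)\{E[hX^i]\}^2}{\omega^{2i+2}\,i!}.
\]
The moment bound makes $\sum_i(i+1)EX^{2i}/(\omega^{2i}i!)$ finite, which justifies taking the expectation term by term in $L^2(\gamma)$. The term $i=0$ vanishes, and the term $i=1$ is $2\Cov(\dot X,X)^2/\omega^4$. The others sum to at most
\[
\omega^{-2}Eh^2\sum_{i\ge2}(i+1)(4\sigma^2/\omega^2)^i\le C_\omega\sigma^4Eh^2 .\qedhere
\]
\end{proof}

\paragraph{Compensating one survival process.}
Fix $s\ge2$ and drop it from the notation. Suppose $\nabla_s\lambda$ is increased by $rw$, where $|w|\le1$ and $0\le r\le r_0$. We choose survival parameters $(\alpha_r,\beta_r,\sigma_r)$, starting at $(\alpha,\beta,\sigma)$, so that in every cohort
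\begin{equation}\label{eq:J}
J_r\le Cw^2I_s(\theta).
\end{equation}
Let $\eta\le\omega/8$ be a small constant, and call the process \emph{weak} if $|\beta|+\sigma\le\eta$. If it is not weak, leave its parameters unchanged. Then $J_r\le w^2/\omega^2$ and $I_s$ is bounded below, so \eqref{eq:J} holds.

For a weak process and $|b-\alpha|\le1/12$, put
\[
k(b)=\frac{\ell'(\alpha)}{\ell'(b)},\qquad\Lambda(b,\xi)=\ell\{b+k(b)\xi\},\qquad\chi_b(\xi)=\partial_b\Lambda(b,\xi)-\ell'(b).
\]
Since $|\log k(b)|\le|b-\alpha|$, we have $1/2\le k(b)^8\le2$. Clearly $\chi_b(0)=0$. Also $\chi_b'(0)=0$, because $\partial_\xi\Lambda(b,0)=\ell'(\alpha)$ does not depend on $b$. The derivatives of $\ell$ of order two and higher decay exponentially, so $\chi_b''$ and $\chi_b'''$ are uniformly bounded.

The map $b\mapsto E\Lambda(b,\sigma Z)$ thus has derivative $\ell'(b)+O(\sigma^2)$. For small $\eta$ this lies between two positive constants. For a small constant $r_0$, we can therefore define $\alpha_r$ within $1/12$ of $\alpha$ by
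\begin{equation}\label{eq:path}
rw+E\Lambda(\alpha_r,\sigma Z)=E\Lambda(\alpha,\sigma Z).
\end{equation}
It satisfies $|\dot\alpha_r|\asymp|w|$ and $|\alpha_r-\alpha|\asymp r|w|$. Set $\beta_r=k(\alpha_r)\beta$ and $\sigma_r=k(\alpha_r)\sigma$. The conductance changes by a factor of at most two, and $\sigma_r\le\omega/4$.

For a cohort with covariate $x$, put $\mu=\beta^\top x$, $\xi=\mu+\sigma Z$ and $\chi=\chi_{\alpha_r}$. Up to a constant, $X=rw+\Lambda(\alpha_r,\xi)$. Differentiating \eqref{eq:path} shows that
\[
\dot X=\dot\alpha_r\{\chi(\xi)-E\chi(\sigma Z)\}.
\]
We bound the three terms in Lemma~\ref{lem:fisher}. Since $E\chi'(\sigma Z)=O(\sigma^2)$, expansion in $\mu$ gives
\[
|E\dot X|\le C|w|(\mu^2+|\mu|\sigma^2).
\]
Since $|\chi'(\xi)|\le C|\xi|$, the Gaussian Poincar\'e inequality $\Var f(\xi)\le\sigma^2Ef'(\xi)^2$ gives
\[
\Var\dot X\le Cw^2\sigma^2(\mu^2+\sigma^2).
\]
The function $\Lambda(\alpha_r,\xi)-\ell'(\alpha)\xi$ also has $\xi$-derivative $O(|\xi|)$, so its variance is $O\{\sigma^2(\mu^2+\sigma^2)\}$. Gaussian integration by parts gives $\Cov(\chi(\xi),\xi)=\sigma^2E\chi'(\xi)=O\{\sigma^2(|\mu|+\sigma^2)\}$. Together these yield
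\[
|\Cov(\dot X,X)|\le C|w|\sigma^2(|\mu|+\sigma^2).
\]
Lemma~\ref{lem:fisher} now gives $J_r\le Cw^2(\mu^4+\mu^2\sigma^4+\sigma^8)$. As $|\mu|\le C|\beta|$ and $2\mu^2\sigma^4\le\mu^4+\sigma^8$, this proves \eqref{eq:J}.

\paragraph{Proof of Theorem~\ref{thm:rate}(b).}
Let $g\ne h$ and $R=R_\theta(g,h)$. Minimize $\sum_{s\ge2}I_s(\nabla_sa)^2$ subject to $a_g=1$ and $a_h=0$. Truncating the coordinates to $[0,1]$ does not increase the sum, so there is a minimizer with values in $[0,1]$. By \eqref{eq:R} the minimum is $1/R$, read as zero when $R=\infty$. Subtract $a_0$ from every coordinate. Now $a_0=0$, and all coordinates and their differences are at most one in absolute value.

Move the log biases along $\lambda+ra$ and the recruitment intercept along $\alpha_1-r\nabla_1a$. Compensate each survival process as above, with $w=\nabla_sa$. The recruitment terms $X_{1,t}$ are unchanged for $t\ge2$. The first term $X_{1,1}$ moves at speed $a_{g_K}$, and so has information at most $\omega^{-2}$. By the reduction to independent observations, \eqref{eq:hell} and \eqref{eq:J}, the data distributions at $r=0$ and $r=\varepsilon$ satisfy
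\[
H^2\le C\varepsilon^2\Big\{1+T\sum_{s=2}^KI_s(\theta)(\nabla_sa)^2\Big\}=C\varepsilon^2(1+T/R).
\]
Take $\varepsilon=c_0\min\{1,\sqrt{R/T}\}$ with $c_0$ a small constant, and let $\tilde\theta$ be the end of the path. Then $\tilde\theta\in\Theta_{2M}$ and $H\le1/2$. The target $\lambda_g-\lambda_h$ has changed by $\varepsilon$, so the two-point bound proves the claim for bias ratios.

For the target $\alpha_s$, put $R_s=R_\theta(g_{s-1},g_s)$, and note that $R_s\le1/I_s$. Changing $\alpha_s$ alone by $c_0/\sqrt T$ keeps $H\le1/2$, by the first bound of Lemma~\ref{lem:fisher} and $|\ell'|\le1$. This gives the lower bound $c/T$. It suffices if $g_{s-1}=g_s$ or if process $s$ is not weak, because $R_s$ is then bounded. Otherwise, the path above with $(g,h)=(g_s,g_{s-1})$ has $\nabla_sa=1$, and it changes $\alpha_s$ by at least $c\varepsilon$. This gives the lower bound $c\min\{1,R_s/T\}$. The better of the two alternatives gives $c\min\{1,(1+R_s)/T\}$. \qed

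\end{document}
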